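# Additive Integrality Gaps for Scheduling Long Chains on a Single Machine: How Regular Can a Radar Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multifunction radar repeats each of its tasks at a desired period, and it can serve only one task at a time. Linear programming bounds are used to judge its schedules. We ask how far these bounds can be from the optimum.

In the model of Baptiste and Sadykov, $n$ chains of operations share a machine, and a V-shaped function penalizes the distance between consecutive operations of a chain. We measure the additive integrality gap per weighted operation, disregarding a boundary term that is independent of the lengths of the chains.

For unit processing times, the worst gap of the Dantzig–Wolfe relaxation has order $n^{1/2}$ when the chains begin at the start of a long frame and their last operations are free. It has order $n^{1/3}$ when the last operations are fixed, and this also holds for the compact relaxation based on window counts. Both results rest on a theorem about cyclic schedules with arbitrary periods and processing times at most $p$. At load $\rho\le1$, every distance can be kept within $O(p\min\{n^{1/3},(1-\rho)^{-1/2}\})$ of its mean. For unit processing times this is best possible, even for a weighted average of the deviations.

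*Key words:* Scheduling, Integer Programming, Integrality gap, Discrepancy

## 1. Lower bounds for radar scheduling

An airborne radar divides its time among tasks such as searching a sector and tracking targets. One execution of a task is called a *dwell*. The dwells of a task should recur at a prescribed period, but dwells with different periods compete for the antenna, so some must be moved. The harm done depends on the task: tracking tolerates much less irregularity than searching.

Winter and Baptiste [12] modeled this situation with penalty functions. To assess heuristics for the model, Baptiste and Sadykov [1] introduced time indexed formulations and a Dantzig–Wolfe reformulation. They compared the two time indexed relaxations under the assumption that the last dwell of every task is fixed, and they observed substantial gaps in experiments.

We ask *how much irregularity per dwell these relaxations can overlook*. We know of no earlier worst-case analysis of this quantity. The assumption on the last dwells turns out to change its order of growth.

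### Formal definition of the problem

Job $i\in\{1,\dots,n\}$ is a chain of non-preemptive operations $O_{i0},\dots,O_{i,n(i)}$, with $n(i)\ge1$. Each has length $p_i$. All operations run on one machine within the frame $[0,h]$. Their starting times $S_{ij}$ are integers, and $S_{i0}$ is given. Job $i$ has a period $l_i$ and weights $\alpha_i,\beta_i\ge0$. The numbers $h,p_i,l_i$ are positive integers. We write OPT for the minimum of

$$\sum_i\sum_{j=1}^{n(i)}\delta_i(S_{ij}-S_{i,j-1}),\qquad \delta_i(x)=\max\{\alpha_i(l_i-x),\,\beta_i(x-l_i)\}.$$

Put

$$p=\max_i p_i,\qquad \omega_i=\alpha_i+\beta_i,\qquad \Omega=\sum_i\omega_i\,n(i).$$

An error of $J$ time units in every distance costs at most $J\Omega$, so we measure gaps in multiples of $\Omega$. The letters $c,C$ denote positive absolute constants, and $x^+=\max\{x,0\}$.

Let $n_i(t)$ count the starts of job $i$ in $(t-l_i,t]$, and let $E_i=\sum_j(l_i-S_{ij}+S_{i,j-1})^+$ be its total earliness. It is shown in [1, Theorem 1 and Section 4] that

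$$E_i=\int(n_i(t)-1)^+dt,\qquad \text{penalty of job }i=\omega_iE_i+\beta_i\bigl(S_{i,n(i)}-S_{i0}-l_in(i)\bigr).\tag{1}$$

We study two relaxations from [1].

* **(MP)** is the Dantzig–Wolfe relaxation. It chooses for each job a probability distribution on the schedules of that job, called *columns*. At every time, the expected number of operations in progress must be at most one. Its value $\nu_{MP}$ is the least expected penalty.
* **(SCA)** is the compact relaxation for the case where the times $S_{i,n(i)}$ are also fixed. For unit processing times it chooses amounts $x_{it}\ge0$ with $\sum_ix_{it}\le1$ and $\sum_tx_{it}=n(i)+1$. Here $x_{it}=1$ at the two fixed times of job $i$, and $x_{it}=0$ outside the interval between them. The objective is given by (1), with $n_i(t)=\sum_{t-l_i<u\le t}x_{iu}$.

When the last operations are fixed, convexity gives $\nu_{SCA}\le\nu_{MP}\le\mathrm{OPT}$.

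### Cyclic variant of the problem

This variant is defined in [1] and left aside there. The schedule repeats every $h$ time units, job $i$ has $n(i)$ operations per cycle, and no starting time is given. The mean distance of job $i$ is $g_i=h/n(i)$, and the *load* is $\rho=\sum_ip_i/g_i\le1$.

Here $\nu_{MP}=\sum_in(i)\delta_i(g_i)$. Jensen's inequality gives the lower bound. It is attained by using the distances $\lfloor g_i\rfloor,\lceil g_i\rceil$ and rotating each job uniformly at random. The gap is therefore governed by how evenly the jobs can be interleaved.

Related questions have been studied under several names. The response time variability problem [4] minimizes the squared deviations. Brakerski and Patt-Shamir [2] reduce jitter at the price of longer periods. Quasi-regular sequences [6, 10] control the ratio between the longest and shortest distances of a job, which permits errors that grow with its period.

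The closest work is that of Fetik [5] on pinwheel scheduling. For unit jobs with periods in $[m,2m]$ and load at most one, he shows that no distance need *exceed* its period by more than $O(\log^3m)$. We show that, in the same range, controlling both early and late operations can require a tolerance of order $m^{1/3}$. Random phases appear in [10]. Phase adjustments, and window counts against a majority of jobs of one period, appear in [5]. Our proofs also use these devices.

### Structure of the paper

Section 2 constructs cyclic schedules with deviations $O(p\min\{n^{1/3},(1-\rho)^{-1/2}\})$. Section 3 gives matching instances with unit processing times. Section 4 determines the gap, $\Theta(n^{1/3})\Omega$, for long frames with unit processing times and fixed last operations. Section 5 treats free last operations in long frames whose first operations lie at the start. If the other operations fit after the first ones, the gap of (MP) is $O(p\sqrt n)\Omega$, and this is tight for $p=1$. Section 6 concludes.

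## 2. Nearly periodic cyclic schedules

**Theorem 1.** *Every cyclic instance with load $\rho\le1$ has a feasible schedule in which each distance between consecutive operations of job $i$ differs from $g_i$ by at most*

$$Cp\min\{n^{1/3},(1-\rho)^{-1/2}\}.$$

The proof occupies this section. It suffices to find real starting times, since rounding them all down preserves feasibility and changes each distance by less than one. We may thus rescale time so that $p=1$.

### 2.1. Balancing functions

We use the solution of the Komlós conjecture by Guo, Fang and Lu [7, Theorem 1.1]; see also [8]. It states that *any finite family of real vectors of Euclidean norm at most one has a signed sum whose coordinates are all less than $3\sqrt{2\pi}$ in absolute value*. We combine it with the classical description of Hölder functions by Schauder coefficients [3]. Below, Var denotes total variation.

**Lemma 1.** *Let $0<w\le h$. Consider finitely many continuous piecewise linear functions $F$ on $\mathbb R/h\mathbb Z$, each satisfying*

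$$\|F\|_\infty\le1,\quad \|F\|_1\le bw,\quad \|F'\|_\infty\le1/w,\quad \|F'\|_1\le b,\quad \operatorname{Var}F'\le b/w.$$

*Some signed sum $\Phi$ of these functions satisfies, for all real $x,y$,*

$$|\Phi(y)-\Phi(x)|\le C\sqrt b\,\min\{1,(|y-x|/w)^{3/4}\}.$$

**Proof.** Cut the circle into equal arcs of length $u\in[w/2,w]$. Over their endpoints,

$$\sum_xF(x)^2\le\sum_x|F(x)|\le\|F\|_1/u+\|F'\|_1\le3b.$$

Bisecting $r$ times gives the arcs of level $r$. For such an arc $I$, let $c_I(F)$ be the value of $F$ at the midpoint minus the average of its endpoint values. This is half the difference between the integrals of $F'$ over the two halves of $I$. Hence $|c_I|\le2^{-r}$ and $\sum_I|c_I|\le2^{-r}b$, so that $\sum_Ic_I^2\le4^{-r}b$.

Associate with $F$ the vector formed by the endpoint values $F(x)$ and the numbers $2^{3r/4}c_I(F)$ for $r\le R$. Its squared norm is at most $7b$. The Komlós bound gives a signed sum $\Phi$ with $|\Phi(x)|\le C\sqrt b$ at the endpoints and $|c_I(\Phi)|\le C\sqrt b\,2^{-3r/4}$. There are finitely many signings, so one works for every $R$.

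Now $\Phi$ is its linear interpolant at level zero plus, for each $r$, a layer of tent functions of heights $c_I(\Phi)$. Layer $r$ is bounded by $C\sqrt b\,2^{-3r/4}$ and has slope at most $C\sqrt b\,2^{r/4}/w$. The interpolant obeys the bounds for $r=0$. Therefore

$$|\Phi(y)-\Phi(x)|\le C\sqrt b\sum_{r\ge0}2^{-3r/4}\min\{1,2^r|y-x|/w\},$$

which gives the claim. □

### 2.2. Choice of release dates

**Lemma 2.** *For every $D\ge1$ there are release dates $\tau_{ij}\in[jg_i,(j+1)g_i]$, $j\in\mathbb Z$, with $\tau_{i,j+n(i)}=\tau_{ij}+h$, such that*

$$|\tau_{i,j+1}-\tau_{ij}-g_i|\le C_1D,\tag{2}$$

*and the work $R(I)$ released in any interval $I$ satisfies*

$$\bigl|R(I)-\rho|I|\bigr|\le C_1D\,(1+|I|/D^3).\tag{3}$$

*Here $C_1\ge1$ is an absolute constant.*

**Proof.** We define random dates that always satisfy (2) and release work uniformly in expectation. We then fix the random choices one scale at a time.

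The *scales* are $w=D,2D,4D,\dots$. Put

$$W=D^3,\qquad D_w=D\min\{w/W,W/w\}^{1/4},\qquad b_w=\lceil w/D_w\rceil\le2w/D_w.$$

The *digits* of job $i$ are the integers $k\ge1$ with $g_i2^{-k}\ge D$. Let $K_i\ge0$ be their number. Digit $k$ has the scale $w$ with $w\le g_i2^{-k}<2w$. A job has at most one digit at each scale.

To a digit of scale $w$ we attach functions $\varphi:\mathbb Z/n(i)\mathbb Z\to[0,1]$, divided into two families. If $n(i)<4b_w$, take only $\varphi\equiv1$. Otherwise cut the cycle of indices into an even number of runs, each of length between $2b_w$ and $4b_w$. For each run $B$ take $\varphi(j)=(1-\operatorname{dist}(j,B)/b_w)^+$, and assign the runs alternately to the two families. In both cases:

* supports have at most $6b_w$ elements and are disjoint within a family;
* each function changes by at most $1/b_w$ between consecutive indices;
* at every index, some function equals one.

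Take independent fair bits $\xi_\varphi\in\{0,1\}$ and independent uniform variables $U_i\in[0,1]$. With $\|\cdot\|$ denoting distance to the nearest integer, set

$$\psi_{ij}=\sum_{k=1}^{K_i}2^{-k}\sum_{\varphi\text{ of digit }k}\xi_\varphi\varphi(j)+2^{-K_i}U_i,\qquad \tau_{ij}=g_i\,(j+2\|\psi_{ij}\|).$$

For every outcome, the left side of (2) is at most $C\sum_ww/b_w\le C\sum_wD_w\le CD$.

Fix $j$ and $k$. For each digit after $k$, pick one bit with $\varphi(j)=1$. The contributions of these bits and of $U_i$ add up to a uniform variable on $[0,2^{-k}]$. Hence, whichever bits of digits $1,\dots,k$ have been fixed, the law of $\psi_{ij}$ is a finite mixture of uniform laws on intervals of length $2^{-k}$. Taking $k=0$ shows that $\tau_{ij}$ is initially uniform on its *cell* $[jg_i,(j+1)g_i]$. The expected work therefore has constant density $\rho$.

We fix the bits in decreasing order of scale. Each scale takes two steps, one per family, and each step treats all jobs together. An operation depends on at most one bit of a step. The step thus changes the expected density by a signed sum, with signs of our choice, of the functions

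$$G_\varphi=\frac{p_i}{2}\sum_{j\in\operatorname{supp}\varphi}(f_j^1-f_j^0).$$

Here $f_j^\xi$ is the density of $\tau_{ij}$ given the earlier choices and $\xi_\varphi=\xi$.

The map $\psi\mapsto2g_i\|\psi\|$ has slope $\pm2g_i$ and folds an interval of length $2^{-k}\le1/2$ at most once. Consequently $f_j^\xi\le1/w$ and $\operatorname{Var}f_j^\xi\le2/w$. Changing $\xi_\varphi$ moves $\tau_{ij}$ by at most $4w$ within its cell. The difference of the two distribution functions therefore vanishes outside the cell, is bounded by one, and has $L^1$ norm at most $4w$. The cells of a job do not overlap, so $G_\varphi$ has a primitive satisfying Lemma 1 with $b=12b_w$.

Choose the signs by that lemma. On an interval of length at most $W$, the step changes the expected work by at most

$$C\sqrt{w/D_w}\,\min\{1,(W/w)^{3/4}\}=\begin{cases}CD\,(w/W)^{3/8},&w\le W,\\ CD\,(W/w)^{1/8},&w\ge W.\end{cases}$$

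These errors sum to $O(D)$ over all steps. By subdividing longer intervals, we obtain (3) for the expected work once all bits are fixed.

Finally set every $U_i=0$. This moves each date by at most $4D$. Thus $R(I)$ lies between the expected amounts in the intervals obtained by shrinking and enlarging $I$ by $4D$ at both ends. This proves (3). □

### 2.3. From release dates to a schedule

**Proof of Theorem 1.** Suppose first that $\rho\le1-C_1/D^2$. Order the operations by the dates of Lemma 2, breaking ties by job and then by index. Start operation $o$ at

$$S_o=\sup_{o'\preceq o}\Bigl(\tau_{o'}+\sum_{o'\preceq o''\prec o}p_{o''}\Bigr).$$

By (3), $0\le S_o-\tau_o\le C_1D$. This schedule is periodic and feasible, and by (2) its deviations are $O(D)$. For $\rho<1$, taking $D=\sqrt{C_1/(1-\rho)}$ proves one of the two bounds.

For the other, take $D=C_3n^{1/3}$ with $C_3$ a large constant. Call a job *long* if $g_i>2n$, and *short* otherwise. The long jobs have load $\rho_L\le1/2$, so we can schedule them alone as above. Let $A(t)$ be the time they leave free between $0$ and $t$, counted negatively for $t<0$, and put $\kappa=1-\rho_L\ge1/2$. Each long operation ends within $O(D)$ of its release. Hence (3) gives, for $t\le t'$,

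$$|A(t')-A(t)-\kappa(t'-t)|\le C_2D\,(1+(t'-t)/D^3),\tag{4}$$

with $C_2$ absolute. We choose $C_3$ so that $C_2/D^2\le1/4$ as well.

Apply Lemma 2 separately to the short jobs, and order their operations as before. Let $v_o$ be $(1-\rho)\tau_o$ plus the short work preceding $o$, counted with sign from a fixed reference operation. The intervals $[v_o,v_o+p_o)$ are disjoint. Over one cycle, both $v_o$ and $A$ increase by $\kappa h$. Running $o$ at the free times $t$ with $A(t)\in[v_o,v_o+p_o)$ therefore gives a periodic preemptive schedule.

Let $o,o'$ be consecutive operations of a short job $i$, starting at $t,t'$. Their release dates are at most $4n$ apart. By (2) and (3),

$$A(t')-A(t)=v_{o'}-v_o=\kappa g_i+O(D).$$

Inequality (4) first gives $t'-t=O(D^3)$, and then $t'-t=g_i+O(D)$.

It remains to remove the preemptions. The span of an interrupted short operation is filled by that operation and by entire long operations. Run the short operation first, followed by these long operations in their original order. No short operation changes its start, and each long operation moves by at most $p=1$. □

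## 3. Instances with no nearly periodic schedule

Our instance has many search jobs of one period and fewer tracking jobs of distinct periods. For the search jobs to be regular, the number of tracking dwells in a sliding window must be nearly constant. We choose the tracking periods so that this is impossible unless the tracking jobs are irregular.

### 3.1. A counting lemma

The next lemma is a variant of Maurey's empirical method [11]. Vector norms are Euclidean.

**Lemma 3.** *For every $A\ge1$ there is $\gamma\in(0,1/500]$ such that the following holds for all large even $M$. Consider $2M$ curves $b:[0,1)\to\mathbb C^M$ with*

$$\|b(u)\|\le A,\qquad\|b(u)-b(u')\|^2\le A^2|u-u'|.$$

*Let $Z$ be the closed absolutely convex hull of their values, with complex coefficients. Then there is a set $K$ of $M/2$ coordinates such that no $z\in\gamma MZ$ both vanishes outside $K$ and satisfies $|z_m|\ge1/2$ for all but at most $M/100$ elements $m\in K$.*

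**Proof.** Let $u_r$ be $u$ rounded down to a multiple of $2^{-r}$. Then $b(u)=b(0)+\sum_{r\ge1}(b(u_r)-b(u_{r-1}))$. Let $\mathcal A_r$ list the possible terms of index $r$, for all curves, together with their multiples by $\mathrm i$. It has at most $4M2^r$ members, of squared norm at most $A^22^{-r}$.

Every $z\in\gamma MZ$ is within distance one of a finite sum $\sum_r\sum_{a\in\mathcal A_r}c_aa$ with real coefficients and $\sum_{a\in\mathcal A_r}|c_a|\le2\gamma M$ for each $r$. Round each $c_a$, independently and without bias, to an adjacent integer multiple $2^{r/2}N_a$ of $2^{r/2}$. The variance is at most $2^{r/2}|c_a|$, and $\mathbb E|N_a|=2^{-r/2}|c_a|$. The expected squared error is thus at most $7A^2\gamma M$, and the expectation of $\sum_r(r+1)\sum_{a\in\mathcal A_r}|N_a|$ is at most $24\gamma M$.

By Markov's inequality, some outcome $z'$ exceeds neither bound by more than a factor of three. For small $\gamma$ and large $M$, it satisfies $\|z-z'\|^2\le M/1600$.

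Since $\sum_{N\in\mathbb Z}x^{|N|}\le1+4x$ for $0<x\le1/2$, the number of possible vectors $z'$, over all $z$, is at most

$$\gamma^{-72\gamma M}\prod_{r\ge0}(1+4\gamma^{r+1})^{4M2^r}\le\exp\bigl(72\gamma M\ln(1/\gamma)+32\gamma M\bigr)\le2^{M/2}$$

for small $\gamma$. If $z$ has the two stated properties for a set $K$, then $K$ differs from $\{m:|z'_m|\ge1/4\}$ in at most $M/50$ places. At most $2^{M/6}$ sets are that close to a given set. So at most $2^{2M/3}$ of the $\binom M{M/2}$ sets $K$ fail. □

### 3.2. Choice of the tracking frequencies

**Lemma 4.** *There is $\gamma>0$ such that, for every large even $M$, some set $K\subset\{2M,\dots,3M-1\}$ of size $M/2$ has the following property. For each $k\in K$, take any real numbers $x_{k0},\dots,x_{k,k-1}$ and put*

$$v_k=k\sum_{j=1}^{k-1}|x_{kj}-x_{k,j-1}-1/k|.$$

*Let $\lambda=1/(4M)$, and let $F(x)$ count all these points in the arc $(x-\lambda,x]$ of $\mathbb R/\mathbb Z$. Then, for every constant $a$,*

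$$\sqrt M\,\|F-a\|_1+2\sum_{k\in K}v_k>\gamma M.\tag{5}$$

**Proof.** Write $e(x)=\exp(2\pi\mathrm ix)$, and index coordinates by $2M\le m<3M$. For $2M\le k<3M$ and $0\le r<M$, define

$$b_k(u)_m=\frac{2\pi\mathrm im\,e((m-k)u)}{Mk\,(1-e(m/k))}\quad(m\ne k),\qquad b_k(u)_k=0,$$

$$b'_r(u)_m=\frac{2\pi\mathrm im\,e(m(r+u)/M)}{M^{3/2}\,(e(m\lambda)-1)}.$$

Since $|1-e(m/k)|\ge4|m-k|/k$, we have $|b_k(u)_m|\le5/|m-k|$. So $b_k$ is bounded, and

$$\|b_k(u)-b_k(u')\|^2\le C\sum_{d\ge1}\min\{d^{-2},|u-u'|^2\}\le C|u-u'|.$$

Since $m\lambda\in[1/2,3/4)$, we have $|e(m\lambda)-1|\ge\sqrt2$. So $b'_r$ is bounded and Lipschitz, with absolute constants. Take $\gamma$, $Z$ and $K$ from Lemma 3 for these $2M$ curves.

Given the points, put $y^k_m=M^{-1}\sum_{j<k}e(mx_{kj})$ and $y=\sum_{k\in K}y^k$. Integrating over each arc gives

$$\int_0^1(F(x)-a)\,e(mx)\,dx=My_m\,\frac{e(m\lambda)-1}{2\pi\mathrm im}.$$

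By the definition of the curves $b'_r$, it follows that $y\in\sqrt M\,\|F-a\|_1Z$.

Next put $x_{kk}=x_{k0}+1$. Then

$$(1-e(m/k))\,My^k_m=\sum_{j=1}^k\int_{x_{k,j-1}+1/k}^{x_{kj}}2\pi\mathrm im\,e(mx)\,dx.$$

The signed lengths of these intervals sum to zero, so their total length is at most $2v_k/k$. Let $\tilde y^k$ be $y^k$ with coordinate $k$ set to zero. It is the sum of the integrals of $k\,e(kx)\,b_k(x\bmod1)$ over the same intervals. Hence $\tilde y^k\in2v_kZ$.

Suppose that (5) fails. Then $z=y-\sum_{k\in K}\tilde y^k$ lies in $\gamma MZ$. It vanishes outside $K$, and $z_k=y^k_k$ on $K$. As $|e(kx_{kj})-e(kx_{k0})|\le2\pi v_k$, we have $|z_k|\ge1/2$ whenever $v_k\le1/10$. At most $5\gamma M\le M/100$ indices have $v_k>1/10$. This contradicts the choice of $K$. □

### 3.3. The instance

**Theorem 2.** *There is $\eta>0$ such that, for every large even $D$, there are at most $2D^3$ unit jobs with integer periods in $[D^3,2D^3]$ and weights $\alpha_i=\beta_i\in\{1,D\}$ satisfying*

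$$\sum_i1/l_i\le1-\eta/D^2,\qquad\sum_i\alpha_i/l_i\le2,$$

*for which every cyclic schedule has penalty at least $\eta Dh$ per cycle. The cycle length $h$ and the positive numbers of operations are arbitrary.*

**Proof.** Put $M=D^2$, $L=D^3$ and $H=4ML$. Take $\gamma,K$ from Lemma 4, and put $\eta=\gamma/10$. For each $k\in K$, create a tracking job of period $l_k=\lceil H/k\rceil$ and weight $D$. Add the largest number $q$ of search jobs, of period $L$ and weight $1$, that keeps $\sum_i1/l_i\le1-\eta/D^2$. The stated bounds on the data hold.

Consider a cyclic schedule, and let $\mu_i$ be the time average of $|n_i(t)-1|$. Over one cycle, the integral of $(1-n_i)^+$ is the total tardiness of job $i$. The integral of $n_i-1$ is its earliness minus its tardiness. Thus, as in (1), the absolute deviations of job $i$ sum to $h\mu_i$. Suppose that the penalty is below $\eta Dh$. Then

$$\sum_{k\in K}\mu_k\le\eta,\qquad\sum_i\mu_i\le\eta D.$$

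Job $i$ runs at a rate between $(1-\mu_i)/l_i$ and $(1+\mu_i)/l_i$. A window of length $L$ therefore contains on average at most $2\eta D+1$ idle slots. Let $f(t)$ count the tracking starts in $(t-L,t]$. Every slot is used for search, used for tracking, or idle. Hence

$$\text{the time average of }|f-(L-q)|\text{ is at most }3\eta D+1.\tag{6}$$

Choose $\theta$ uniformly in $[0,h)$. For $k\in K$, take the $N_k$ starts of job $k$ in $(\theta,\theta+H]$ and rescale them by $S\mapsto(S-\theta)/H$. If $N_k>k$, keep the first $k$. If $N_k<k$, append points at spacing $1/k$, beginning anywhere if $N_k=0$. We estimate both terms of (5) for the resulting points.

The deviations from $l_k$ of the distances lying inside the window have expected sum at most $H\mu_k$. Also $|l_k-H/k|<1$. Therefore

$$\mathbb E\sum_{k\in K}v_k\le\sum_{k\in K}(k\mu_k+k^2/H)\le3\eta M+O(D).$$

The number of starts of job $k$ in $(\theta,\theta+kl_k]$ is $\sum_{j=1}^kn_k(\theta+jl_k)$, and $0\le kl_k-H<k$. Hence $\mathbb E|N_k-k|\le k\mu_k+2k/L$. In expectation, we have added or deleted $O(M)$ points in all. Each changes $F$ by $\lambda$ in $L^1$ norm, for a total of $O(1)$.

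Before these changes, $F(x)=f(\theta+Hx)$ for $\lambda\le x\le1$. For $0<x<\lambda$, the difference is at most $f(\theta)+f(\theta+H)$, which has expectation $O(M)$. Together with (6), this gives $\mathbb E\|F-(L-q)\|_1\le3\eta D+O(1)$.

With $a=L-q$, the left side of (5) thus has expectation at most $9\eta M+O(D)$. For large $D$ this is less than $\gamma M$, a contradiction. □

Take $h$ to be a common multiple of the periods, and $n(i)=h/l_i$. Then $\nu_{MP}=0$, whereas every schedule has weighted average deviation at least $\eta D/2$. Given a bound $n$ on the number of jobs and a bound $\rho$ on the load, we can take $D$ of order $\min\{n^{1/3},(1-\rho)^{-1/2}\}$ whenever this minimum is large. So Theorem 1 is tight for $p=1$.

## 4. The gap when the last operations are fixed

Theorem 1 can be used to fill a free interval $P$ of the frame. Suppose that job $i$ must place $m_{iP}$ operations there, with $\sum_ip_im_{iP}\le|P|$. Take a cyclic schedule of length $|P|$ and cut it at the start of an operation. Every distance of job $i$ inside $P$ is at least $|P|/m_{iP}-Cpn^{1/3}$. These distances have total earliness at most

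$$(l_im_{iP}-|P|)^++Cpn^{1/3}m_{iP}.\tag{7}$$

Any other distance has earliness at most $l_i$.

**Theorem 3.** *Suppose that processing times are one and that the first and last operations of all jobs are fixed. Every feasible instance satisfies*

$$\mathrm{OPT}-\nu_{SCA}\le Cn^{1/3}\Omega+Cn\sum_i\omega_il_i.$$

*For every large $n$, there is a family of such instances with at most $n$ jobs, with the same periods and weights throughout, for which $\Omega\to\infty$ and $\mathrm{OPT}-\nu_{MP}\ge cn^{1/3}\Omega$.*

**Proof.** The fixed operations leave at most $2n+1$ free intervals $P$. Take an optimal solution of (SCA), and put $y_{iP}=\sum_{t\in P}x_{it}$. The part of $n_i$ contributed by $P$ has integral $l_iy_{iP}$ and is supported on an interval of length at most $|P|+l_i$. The function $(x-1)^+$ is superadditive for $x\ge0$, so

$$\int(n_i(t)-1)^+dt\ge\sum_P(l_iy_{iP}-|P|-l_i)^+.$$

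The array $y$ has row sums $n(i)-1$ and column sums at most $|P|$. By integrality of transportation polytopes, we can round each entry up or down to an integer $m_{iP}$ while keeping these conditions. Fill each interval as in (7). The earliness of job $i$ exceeds its fractional value by at most $Cn^{1/3}n(i)+Cnl_i$. The upper bound follows from (1).

For the lower bound, take the jobs of Theorem 2 with $D$ of order $n^{1/3}$, and let $n'\le n$ be their number. Let $H$ be a common multiple of the periods, and set

$$h=H+2n',\qquad S_{i0}=i-1,\qquad S_{i,n(i)}=h-i,\qquad n(i)=H/l_i+1.$$

Place the free operations of job $i$ at spacing $l_i$, with the first uniform in $\{n',\dots,n'+l_i-1\}$. This is feasible for (MP). Only two distances per job are penalized, so $\nu_{MP}$ stays bounded as $H\to\infty$.

Repeating any integer schedule with period $h$ adds a bounded penalty per cycle. Theorem 2 therefore gives $\mathrm{OPT}\ge(\eta D-o(1))h$, while $\Omega\le(4+o(1))h$. □

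## 5. The gap when the last operations are free

We return to the original problem of [1]. The columns of a job may now end at very different times, and choosing among them causes a larger gap. Let $s=\max_i(S_{i0}+p_i)$ be the time by which the given operations have ended.

**Theorem 4.** *Every feasible instance with free last operations and $\sum_ip_in(i)\le h-s$ satisfies*

$$\mathrm{OPT}-\nu_{MP}\le Cp\sqrt n\,\Omega+C\sum_i\omega_i\,(s+nl_i+n^2p).$$

*For every large $n$, there is a family of such instances with at most $n$ unit jobs and $s\le n$, with the same periods and weights throughout, for which $\Omega\to\infty$ and $\mathrm{OPT}-\nu_{MP}\ge c\sqrt n\,\Omega$.*

### 5.1. Selection of the columns

A *profile* of volume $V>0$ is a continuous nondecreasing function that is zero for $t\le0$ and eventually equals $V$. In the next two lemmas, job $i$ has a random profile $X_i$ of volume $V_i$. It takes finitely many values, each with a cost. The first lemma uses iterated rounding in the manner of Karmarkar and Karp [9].

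**Lemma 5.** *Consider at most $k$ jobs, $k\ge2$, with volumes at most $V$. One can select a profile for each job and mark $O(\log^2k)$ jobs so that:*

* *the total cost is at most its expected value;*
* *at every $t$, the selected profiles of the unmarked jobs sum to at most $\sum_i\mathbb EX_i(t)+V/k$.*

**Proof.** Give each profile a marked and an unmarked copy of the same cost. Initially all probability is on the unmarked copies. A job is *undecided* if its distribution is not concentrated on one copy.

Suppose that $m>24\ln k$ jobs are undecided, and put $f=24\ln k/m<1$. Let $G(t)\le kV$ be the expected sum of their unmarked profiles. For each level $Vk^{-2}(1+f)^r<G(\infty)$, $r=0,1,\dots$, choose a checkpoint where $G$ takes that value. Add the checkpoint $\infty$. There are at most $m/4+2$ checkpoints.

For these $m$ jobs, divide each unmarked probability by $1+f$ and move the remainder to the marked copy. This adds at most $24\ln k$ expected marks. Now consider the linear system that normalizes the $m$ distributions and preserves the expected cost, the expected number of marks, and the expected unmarked sum at each checkpoint. In a basic feasible solution, at most $m/4+4\le m/2$ jobs are undecided. Pass to such a solution.

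The new expected unmarked sum $G'$ of the $m$ jobs equals $G/(1+f)$ at the checkpoints. By monotonicity and the spacing of the levels, $G'\le G+Vk^{-2}$ everywhere.

After at most $\log_2k$ rounds, at most $24\ln k$ jobs are undecided. Mark them and give each its cheapest profile. Summing the marks and errors over the rounds proves the lemma. □

**Lemma 6.** *Suppose that $n$ jobs satisfy $\sum_i\mathbb EX_i(t)\le t$ for all $t\ge0$, and let $w_i\ge0$. One can select profiles $Y_i$ and delays $d_i\ge0$ such that*

$$\sum_iY_i(t-d_i)\le t\qquad(t\ge0),$$

*and the total cost plus $\sum_iw_id_i$ exceeds the expected cost by at most $C\sqrt n\sum_iw_iV_i$.*

**Proof.** We first create slack. With probability $n^{-1/2}$, delay job $i$ by $2nV_i$. Treat the delayed copies as profiles whose costs include the price of this delay. The expected cost grows by $2\sqrt n\sum_iw_iV_i$.

At time $t$, the jobs with $2nV_i<t$ have total volume at most $t/2$. The expected contribution of every other job is multiplied by $1-n^{-1/2}$. The new random profiles therefore satisfy

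$$\sum_i\mathbb EX_i(t)\le t-\frac{t}{2\sqrt n}.\tag{8}$$

For each power of two $V$, form the class of jobs with $V/2<V_i\le V$. Rank its jobs by nonincreasing $w_i$, and let group $g\ge1$ contain the ranks in $[2^{g-1},2^g)$. Apply Lemma 5 to each group, with $k=2^g$. The additive errors in the class sum to at most $V$. Delay every unmarked job by a further $14\sqrt n\,V$. Delay the $j$-th marked job of the class, in order of rank, by a further $14j^2\sqrt n\,V$.

Fix $t$ and put $u=t/(14\sqrt n)$. A class with $V\ge u$ contributes nothing at time $t$. In a class with $V<u$, at most $\sqrt{u/V}$ marked jobs have begun. That class exceeds its share of the left side of (8) by at most $V+V\sqrt{u/V}\le2\sqrt{uV}$. Summing over the powers of two below $u$ gives at most $7u=t/(2\sqrt n)$. The required inequality follows from (8).

It remains to price the further delays. Let $w$ be the total weight of a class. Its unmarked jobs cost at most $14\sqrt n\,wV$. Group $g$ has $O(g^2)$ marked jobs, each with $j=O(g^3)$ and weight at most $2^{1-g}w$. The marked jobs thus cost at most $C\sqrt n\,wV\sum_gg^82^{-g}=O(\sqrt n\,wV)$. Sum over the classes. □

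### 5.2. Construction of a schedule

**Proof of the upper bound in Theorem 4.** We may assume $l_i\ge p_i$. Indeed, if $l_i<p_i$, replacing $l_i$ by $p_i$ changes the penalty of all columns of job $i$ by the same amount.

Take an optimal solution of (MP). In each column, spread the work of every operation $O_{ij}$, $j\ge1$, uniformly over $[S_{ij},S_{ij}+l_i)$. The cumulative work is a profile of volume $V_i=p_in(i)$. Its cost is the penalty of the column. Spreading only postpones work, so $\sum_i\mathbb EX_i(t)\le t$.

Apply Lemma 6 with $w_i=2\omega_i$. From now on, $E_i$ and $S_{i,n(i)}$ refer to the selected column. By (1), $\int(l_iY_i'/p_i-1)^+dt\le E_i$. The delayed profile is complete at time $z_i=S_{i,n(i)}+l_i+d_i$.

Put $h'=h-s$ and $c_i=\min\{h',\lceil z_i\rceil\}$. The points $c_i$ cut $[0,h']$ into at most $n+1$ pieces $P$. Let $y_{iP}$ be the delayed work of job $i$ in $P$, with all work after $h'$ assigned to the last piece. This nonnegative array has three properties.

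1. Row $i$ sums to $V_i$ and vanishes after $c_i$.
2. Every initial sequence of pieces holds no more work than its length. For the whole sequence, this is the hypothesis of the theorem.
3. For each $i$, $\ \sum_P(l_iy_{iP}/p_i-|P|)^+\le E_i+d_i+l_i+s$.

For property 3, extend the last piece to $z_i$ if necessary and apply Jensen's inequality on each piece. The extension has length at most $d_i+l_i+s$.

Among all nonnegative arrays with these properties, take one minimizing $\sum_{i,P}y_{iP}^2/|P|$. We claim that no piece is overloaded. Otherwise, let $P$ be the first overloaded piece. By property 2, some earlier piece is underloaded; let $P'$ be the last such piece. Property 2 is strict at every boundary between $P'$ and $P$. Some job has $y_{iP}/|P|>y_{iP'}/|P'|$. Moving a little of its work from $P$ to $P'$ preserves properties 1 and 2, and it preserves property 3 by convexity. It also decreases the sum of squares, a contradiction.

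For each job, round the partial sums of $y_{iP}/p_i$ down and take successive differences. This gives nonnegative integers $m_{iP}$ with $|m_{iP}-y_{iP}/p_i|<1$, which sum to $n(i)$ and vanish after $c_i$. Lengthen each piece by at most $np$ so that its operations fit. Then remove the same total amount of idle time from the pieces, which is possible because the total work is at most $h'$. The lengths change by $O(n^2p)$ in all.

Place the pieces consecutively in $[s,h]$, and fill them as in (7). Job $i$ now has earliness at most

$$E_i+d_i+Cpn^{1/3}n(i)+C(s+nl_i+n^2p).$$

Its last operation starts by $S_{i,n(i)}+d_i+C(s+l_i+n^2p)$. By (1), its penalty exceeds that of its column by at most

$$2\omega_id_i+Cpn^{1/3}\omega_in(i)+C\omega_i(s+nl_i+n^2p).$$

Sum over the jobs and use the cost bound of Lemma 6, with $\sum_i\omega_iV_i\le p\,\Omega$. □

### 5.3. A matching instance

**Proof of the lower bound in Theorem 4.** Let $l=\lfloor\sqrt n\rfloor\ge2$, and let $H$ be a multiple of $l^2$. Take the following $s=l^2-l+2\le n$ unit jobs. Their first operations occupy the slots $0,\dots,s-1$, and $h=s+2H$.

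| Jobs | Number | $l_i$ | $n(i)$ | $\alpha_i=\beta_i$ |
|---|---|---|---|---|
| search | $l^2-l$ | $l^2$ | $2H/l^2$ | $2$ |
| $A$ | $1$ | $2l$ | $H/l$ | $l$ |
| $B$ | $1$ | $l$ | $H/l$ | $l$ |

Here $\sum_in(i)=2H$ and $\Omega\le12H$. In this proof, $O(1)$ denotes a quantity that is bounded for fixed $l$ as $H\to\infty$.

Place the free operations of job $i$ at spacing $l_i$, with the first uniform in $\{s,\dots,s+l_i-1\}$. With probability $1/2$, postpone all those of $B$ by $H$. Every slot of $[s,h)$ then has expected load $(1-1/l)+1/(2l)+1/(2l)=1$. Hence $\nu_{MP}\le lH/2+O(1)$.

Consider an integer schedule, and let $T_i=\sum_j(S_{ij}-S_{i,j-1}-l_i)^+$. Then $S_{ij}\le s+jl_i+T_i$. In particular, the last start $x$ of job $B$ satisfies

$$T_B\ge x-H-s.\tag{9}$$

If $x\ge2H$, the penalty is at least $lH-O(1)$. Otherwise, every job $i\ne B$ has started at least $(x-s-T_i)/l_i$ operations by time $x$. Counting slots gives

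$$\frac Hl+\frac{x-s-T_A}{2l}+\sum_{i\text{ search}}\frac{x-s-T_i}{l^2}\le x+1.$$

After multiplication by $2l^2$, this becomes

$$lT_A+2\sum_{i\text{ search}}T_i\ge2lH-lx-O(1).$$

Adding $l$ times (9) again gives a penalty of at least $lH-O(1)$. Therefore $\mathrm{OPT}-\nu_{MP}\ge l\,\Omega/24-O(1)$. □

## 6. Conclusions and perspectives

For unit dwells and long frames, the relaxations of Baptiste and Sadykov overlook two costs of different orders. Interleaving incompatible periods can cost order $n^{1/3}$ per weighted dwell. This is the whole worst-case gap when the last dwells are fixed, and column generation does not improve its order. When the chains begin at the start of the frame and their ends are free, committing each chain to one ending time raises the worst-case gap to order $n^{1/2}$.

Theorem 1 also quantifies the value of idle time. In a cyclic schedule, reserving a fraction $\varepsilon$ of the time keeps every deviation within $O(\varepsilon^{-1/2})$ lengths of the longest dwell, whatever the number of tasks and their periods.

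Several questions remain open. Both lower bounds use two different weights, so they do not determine the gap for equal weights. The boundary term of Theorem 4 is not negligible when the first operations are spread over the whole frame. Finally, our results are existence statements with unoptimized constants, and it would be useful to obtain comparable guarantees from a method fast enough to run within one radar frame.
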